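# SketchGen: Token Generation in Nearly Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The key-value (KV) cache of a transformer grows linearly with the context. Zandieh, Han, Mirrokni and Karbasi showed that if the keys form $m$ clusters of diameter $\delta$ and the queries have norm at most $r$, then attention can be approximated to spectral error $\varepsilon$ in memory $\tilde O(md\,e^{2\delta r}/\varepsilon^2+d^2/\varepsilon^2)$. We determine the optimal memory for this problem up to logarithmic factors, jointly in $m,d,\delta r$ and $\varepsilon$, once $d$ exceeds a polylogarithmic threshold. In particular, the first term drops to $md+m\min\{\sqrt d,1/\varepsilon\}\,e^{\delta r/\sqrt2}/\varepsilon$. Our algorithm, SketchGen, keeps a small sample of tokens together with a linear sketch of the error of that sample. For keys in a single ball, our bounds close the $o(1)$ gaps in the exponents obtained by Chen et al. (2026), cover the temperatures between their two regimes, and give the optimal dependence on the dimension.

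## 1 Introduction

A large language model produces text one token at a time, and each new token attends to all earlier ones. Decoders therefore cache every key and value they have seen. On long contexts, this cache dominates both the memory and the time spent per token.

Several algorithms now compress the cache with provable accuracy. Their guarantees depend on the dimension, the accuracy, the number of key clusters and the spread of each cluster. Known lower bounds account for only some of these parameters, and only up to lower-order terms in the exponent. This paper addresses the following question:

> *How much memory does approximate attention decoding require, as a function of all of these parameters?*

### 1.1 Related Work

Write $\rho$ for the product of the query radius and the key radius. SubGen [1] clusters the keys greedily and samples from each cluster. BalanceKV [2] assumes that all keys lie in one ball. It uses vector balancing to obtain memory $\tilde O(d^{3/2}e^{2\rho}/\varepsilon)$ under a weaker, Frobenius-norm guarantee. The first lower bounds appear in [2, 3].

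The closest work is by Chen, Feng, Indyk, Kapralov, Kochetkova and Prokhorov [4]. They study the setting of [2] with $d\le\log^a n$ and prove two kinds of results.

- For $\rho=\Omega(\log n)$, memory $\tilde O(e^{\rho(1+o(1))}/\varepsilon)$ suffices.
- For $\rho=\log^{o(1)}n$ and inverse-polynomial $\varepsilon$, memory $\tilde O(\varepsilon^{-(1-1/a+o(1))})$ suffices. Here they store low-order moments exactly and use a coreset for the rest.

Their lower bounds match these up to the $o(1)$ terms, under further restrictions on the parameters. We adopt their exact storage of low-order moments. Our function $\Phi$ below is essentially the max-min expression from their analysis of the second regime.

Liberty, Andoni and Kleiner [5] and Cohen [6] construct offline coresets of $\tilde O(\sqrt d\,e^\rho/\varepsilon)$ tokens. These give additive error for all queries at once, which is a different guarantee from ours. Their use of centering and Jensen's inequality underlies our Lemma 2. Token eviction under bounded key-query cosines is studied in [7].

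Sparse and random-feature approximations of attention have been combined before [8], including through control variates [9]. We credit the other tools where they are used.

### 1.2 Streaming Attention Problem

The input is a stream of at most $n$ tokens $(q_i,k_i,v_i)\in(\mathbb R^d)^3$ with $\|q_i\|_2\le r$. As in [1, 2, 4], the stream does not depend on the algorithm's coins. At a given step, let $q$ be the current query, and let the rows of $K$ and $V$ be the keys and values so far. Put $a=\exp(Kq)$, entrywise. Then
$$\mathrm{Attn}(q,K,V)=V^\top a/\|a\|_1 .$$
For $\varepsilon\in(0,1/2]$ and $\kappa\in[1,d]$, we want an output $z$ with
$$\|z-\mathrm{Attn}(q,K,V)\|_2\le\varepsilon\,\|\mathrm{softmax}(Kq)\|_2\,\|V\|_{(\kappa)},\qquad \|V\|_{(\kappa)}:=\max\Big\{\|V\|_{op},\frac{\|V\|_F}{\sqrt\kappa}\Big\}.\tag{1}$$
Taking $\kappa=d$ gives the operator-norm guarantee of [1]. Taking $\kappa=1$ gives the Frobenius guarantee of [2, 4].

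### 1.3 Overview of Contributions

Suppose the keys lie in $m$ unknown balls of radius $R$, and put $\rho=rR$. We assume $\rho\ge1$, enlarging $r$ if necessary. Define
$$D_j=\binom{d+j-1}{j},\qquad \Phi_\rho(x)=\max_{j\ge0}\ \min\Big\{D_j,\ \frac{x\rho^j}{j!}\Big\},\qquad d_\varepsilon=\min\{d,\varepsilon^{-2}\},$$
and
$$S_\rho=md+m\,\Phi_\rho\Big(\frac{\sqrt{d_\varepsilon}}{\varepsilon}\Big)+d\cdot\min\Big\{\frac{\kappa}{\varepsilon^2},\ \ m\,\Phi_\rho\Big(\frac{\sqrt{\kappa/m}}{\varepsilon}\Big),\ \ \frac{me^{2\rho}}{\varepsilon^2}\Big\}.\tag{2}$$
The three terms pay for the cluster locations, the partition function and the values.

We always have $\Phi_\rho(x)\le xe^\rho$. Taking $j=\lfloor\rho\rfloor$ shows that this is tight up to $O(\sqrt\rho)$ when $x\le(d/\rho)^{\lfloor\rho\rfloor}$. Throughout, $\tilde O$ hides powers of $\log(nmd\,e^\rho/\varepsilon)$, and
$$J=\lceil6\rho+\log_2(d/\varepsilon)\rceil .$$

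Theorem 1 and Corollary 1 show that **$\tilde O(S_\rho)$ memory suffices** in every dimension. Theorem 2 shows that **$\tilde\Omega(S_\rho)$ bits are necessary** on long streams when $d\ge C_0J^3\log d$ and $\varepsilon$ is below a constant. The table lists some resulting upper bounds, with logarithmic factors omitted.

| Setting | Earlier bound | This paper |
|---|---|---|
| $m$ clusters of diameter $\delta$, $\kappa=d$ | $\frac{md\,e^{2\delta r}}{\varepsilon^2}+\frac{d^2}{\varepsilon^2}$ [1] | $md+\frac{m\sqrt{d_\varepsilon}\,e^{\delta r/\sqrt2}}{\varepsilon}+\frac{d^2}{\varepsilon^2}$ |
| $m=\kappa=1$ | $\frac{d^{3/2}e^{2\rho}}{\varepsilon}$ [2] | $\frac{\sqrt{d_\varepsilon}\,e^\rho}{\varepsilon}+d\min\{\frac1{\varepsilon^2},\frac{e^\rho}{\varepsilon}\}$ |
| $m=\kappa=1$, polylogarithmic $d$, large $\rho$ | $e^{\rho(1+o(1))}/\varepsilon$ [4] | $e^\rho/\varepsilon$ |
| $m=\kappa=1$, polylogarithmic $d$, small $\rho$ | about $\Phi_\rho(e^\rho/\varepsilon)$ [4] | $\Phi_\rho(1/\varepsilon)$ |

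The main idea is to make two errors multiply. A sample of $s$ keys has error proportional to $s^{-1/2}$. Estimating that error with a linear sketch of $b$ numbers leaves an error proportional to $(sb)^{-1/2}$. A key costs $d$ words and a sketch entry costs one, so the choice $b=sd$ achieves accuracy $\varepsilon$ with about $\sqrt d/\varepsilon$ words. By comparison, a coreset of $1/\varepsilon$ keys takes $d/\varepsilon$ words.

To obtain the right exponent, we also partition the keys online around averages of earlier keys, with almost no loss in radius.

## 2 Nearly Optimal Memory Algorithm

### 2.1 Streaming Attention Data Structure

**Definition 1 (Coverability).** A set of keys is *$(m,R)$-coverable* if it lies in a union of $m$ Euclidean balls of radius $R$. Following [1], it is *$(m,\delta)$-clusterable* if it splits into at most $m$ sets of diameter at most $\delta$.

By Jung's theorem, a set of diameter $\delta$ lies in a ball of radius $\delta/\sqrt2$. Thus $(m,\delta)$-clusterable keys are $(m,\delta/\sqrt2)$-coverable.

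SketchGen assigns each key to a *group*, and then to a *cell* within that group. Each cell $C$ has a fixed *anchor* $c_C$. One structure $\mathcal M$ estimates $V^\top a$, and one structure $\mathcal D_C$ per cell estimates that cell's share of $\|a\|_1$. The map $\Pi$ is a dimension reduction. All components use independent coins.

> **Algorithm 1: SketchGen.** For each token $(q,k,v)$:
> 1. $G\leftarrow$ AssignGroup$(k)$.
> 2. $C\leftarrow$ AssignCell$(G,k)$, and $x\leftarrow k-c_C$.
> 3. Insert $(C,x,v)$ into $\mathcal M$, and insert $(C,\Pi x,1)$ into $\mathcal D_C$.
> 4. For every cell $C'$, set $\alpha_{C'}\leftarrow e^{\langle q,c_{C'}\rangle}$.
> 5. $\hat z\leftarrow$ Query$(\mathcal M,q,\alpha)$.
> 6. $\tau\leftarrow\sum_{C'}\alpha_{C'}\cdot$ Query$(\mathcal D_{C'},\Pi q,1)$.
> 7. Output $\hat z/\tau$.

The following subsections define and analyze these primitives. Memory is counted in real words. Bit complexity is discussed at the end of Section 3.

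### 2.2 Key Clustering Data Structure

Greedy clustering loses a constant factor in the radius, and hence in the exponent. AssignGroup avoids this loss. It combines small core-sets for balls [10] with weight doubling from online set cover [11].

Fix $\eta\in(0,1/2]$ and set
$$R'=(1+\eta)R,\qquad h=\lceil4/\eta\rceil,\qquad \ell=\lceil2\ln(1000n)\rceil .$$
Choose an integer $U=O(mh^2\log(mh))$ with $U>mh(3+h\log_2U)$.

The procedure keeps a list of open balls. A key that arrives outside all of them is a *miss*. Let $y_1,y_2,\dots$ be the misses.

A *candidate* is a nonempty set $I=\{t_1<\dots<t_l\}\subseteq[U]$ with $l\le h$. Each has initial weight $U^{-h}$, so the initial weights sum to at most 1. Once $y_{t_l}$ has arrived, let $B_I$ be the ball of radius $R'$ around $\sum_i i\,y_{t_i}/\sum_i i$.

At miss $t$, let $\mathcal A_t=\{I:\max I\le t,\ y_t\in B_I\}$ and proceed as follows.

1. Abort if $t>U$ or if $\mathcal A_t$ has total weight more than 2.
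2. Open $B_{\{t\}}$. Also open the balls of $\ell$ independent samples from $\mathcal A_t$, drawn in proportion to weight.
3. Double every weight in $\mathcal A_t$.

The group of a key is the first open ball that contains it.

**Lemma 1 (Correctness of AssignGroup).** *On $(m,R)$-coverable keys, the procedure aborts with probability at most $0.001$. It creates at most $m'=U(\ell+1)=\tilde O(m/\eta^3)$ groups and uses $O(m'd)$ memory. It takes $O(m'd)$ time per key, plus $(m/\eta)^{O(1/\eta)}d\log n$ time over the whole stream.*

*Proof.* We begin with a geometric claim. Let $u_1,\dots,u_l$ lie in a ball of radius $R$. Let $c_i$ and $W_i$ be the mean and total variance of the distribution on $u_1,\dots,u_i$ with weights proportional to $1,\dots,i$. We claim that if $\|u_i-c_{i-1}\|_2>R'$ for all $i\ge2$, then $l\le h$.

With $\gamma_i=2/(i+1)$, we have
$$W_i=(1-\gamma_i)W_{i-1}+\gamma_i(1-\gamma_i)\|u_i-c_{i-1}\|_2^2 .$$
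So $g_i=1-W_i/R'^2$ satisfies $g_1=1$ and $g_i\le(1-\gamma_i)g_{i-1}+\gamma_i^2$. Induction gives $g_i\le4/(i+1)$. On the other hand, $W_l\le R^2$ gives $g_l\ge1-(1+\eta)^{-2}\ge\eta$. The claim follows.

Next we count the misses processed without aborting. A candidate is doubled only when its weight is at most 2, so it is doubled at most $2+h\log_2U$ times. Assign each miss to a true ball containing it. For each true ball, track a set $I$ that is initially empty. When a miss $y_t$ of this ball arrives, add $t$ to $I$ if $I$ is empty or $y_t\notin B_I$.

By the claim, there are at most $h$ additions per true ball. Every other miss doubles the current $I$. Hence at most $mh(3+h\log_2U)<U$ misses are processed, and $t>U$ never occurs.

To bound the other kind of abort, fix a key $k$ of the stream. Let $\Delta_t(k)$ be the weight, before doubling, of the candidates in $\mathcal A_t$ whose balls contain $k$. Given the past, each sample at a processed miss $t$ covers $k$ with probability at least $\Delta_t(k)/2$. Therefore
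$$\mathbf 1[k\text{ is uncovered after miss }t]\cdot\exp\Big(\frac\ell2\sum_{t'\le t}\Delta_{t'}(k)\Big),$$
frozen when the procedure ends, is a nonnegative supermartingale starting at 1. By the maximal inequality and a union bound, with probability at least $0.999$ it stays below $e^{\ell/2}$ for every key.

On that event, since $y_t$ is uncovered on arrival, the weight of $\mathcal A_t$ is at most $1+\sum_{t'<t}\Delta_{t'}(y_t)<2$. So the procedure does not abort.

Only the misses and the open balls are stored. At a miss we enumerate the at most $U^h$ candidates, recompute each weight from the stored misses, and sample with reservoirs. This gives the stated costs. ∎

For the rest of the analysis, condition on a grouping into at most $m'$ groups, each inside a ball of radius $R'$, where $m'\ge m$. Set
$$\rho'=rR',\qquad p=\lceil C(\rho'+\log(nd/\varepsilon))\rceil$$
for a large absolute constant $C$.

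Within a group, AssignCell passes each key through a sequence of *levels*. Each level maintains the number and the sum of all keys that have reached it, including those it passes on.

The first $p$ keys to reach a level become singleton cells, each anchored at itself. After that, the level works in epochs. An epoch that starts at count $t$ lasts for the next $\lfloor t/p\rfloor$ arrivals. It opens one cell, whose anchor $c$ is the mean of the first $t$ arrivals. A key $k$ of the epoch joins this cell if $\|k-c\|_2\le(1+1/p)R'$. Otherwise it moves to the next level.

**Lemma 2 (Correctness of AssignCell).** *Each group has at most $\Gamma=O(p^2\log^2n)$ cells, and every key is within $(1+1/p)R'$ of its anchor. For any $q$, put $\alpha_i=e^{\langle q,c_C\rangle}$ for $i\in C$. Then*
$$\|\alpha\|_1\le\Gamma\|a\|_1,\qquad\|\alpha\|_2^2\le\Gamma\|a\|_2^2.\tag{3}$$

*Proof.* The distance bound holds by construction. Let $u_1,u_2,\dots$ be the arrivals at one level. Let $W_t$ be the sum of squared distances of the first $t$ arrivals from their mean, so $W_t\le tR'^2$.

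Consider a complete or partial epoch that starts at count $t$ and has $l\le t/p$ keys. With sums ranging over the epoch, Cauchy–Schwarz gives
$$W_{t+l}-W_t=\sum_i\|u_i-c\|_2^2-\frac{\|\sum_i(u_i-c)\|_2^2}{t+l}\ \ge\ \frac1{1+1/p}\sum_i\|u_i-c\|_2^2 .$$
Each key that is passed on contributes more than $(1+1/p)R'^2$ to the right side. So the level passes on at most a $1/(1+1/p)$ fraction of its keys, and there are $O(p\log n)$ levels. A complete epoch multiplies the count by at least $1+1/(2p)$, so each level has $O(p\log n)$ cells.

The anchor of a cell $C$ is the mean of at least $|C|$ keys of its group $G$. By Jensen's inequality, for every vector $y$,
$$|C|e^{\langle y,c_C\rangle}\le\sum_{i\in G}e^{\langle y,k_i\rangle}.$$
Summing over cells with $y=q$ and with $y=2q$ gives (3). ∎

We take the constant in $p$ large enough that $p\ge24\rho'$ and $2^{-p}\le\varepsilon/(200\Gamma)$. We also set $L=10^4p^2\Gamma$.

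### 2.3 Matrix Product Data Structure

The structure has two parts, a sampler and a sketch.

The sampler is a form of pivotal sampling [12], chosen because an insertion changes at most three weights. It ignores tokens with $v_i=0$ and partitions the others into at most $s$ blocks. For each block $B$, it stores one representative token and the mass $\mu_B=\sum_{i\in B}\|v_i\|_2^2$.

A new token forms its own block. If there are now $s+1$ blocks, the two lightest are merged, with ties broken by age. One of their two representatives survives, with probability proportional to its block's mass. The representative $i$ of $B$ has weight $w_i=\mu_B/\|v_i\|_2^2$, and all other tokens have weight 0. We allow $s=0$, in which case all weights are 0.

**Lemma 3 (Correctness of the sampler).** *For any fixed vectors $\phi_i$,*
$$\mathbb E\Big\|\sum_i(1-w_i)\phi_iv_i^\top\Big\|_F^2\le\nu_s\sum_i\|\phi_i\|_2^2,$$
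*where $\nu_s=2\|V\|_F^2/s$ for $s\ge1$ and $\nu_0=\|V\|_{op}^2$.*

*Proof.* The case $s=0$ is the inequality $\|AV\|_F\le\|A\|_F\|V\|_{op}$.

For $s\ge1$, the blocks do not depend on the coins. By induction, their representatives are independent, and $i$ represents $B$ with probability $\|v_i\|_2^2/\mu_B$. So the blocks contribute independent terms of mean zero. A singleton contributes 0. Any other block contributes variance at most $\mu_B\sum_{i\in B}\|\phi_i\|_2^2$. Such a block was formed from the two lightest of $s+1$ blocks, so $\mu_B\le2\|V\|_F^2/(s+1)$. ∎

The sketch is a composition of degree-two TensorSketches [13], following Ahle et al. [14]. We include the short variance calculation.

**Lemma 4 (Tensor sketch).** *Let $j\le p$, and let $b\ge8p$ be a power of two. There is a random linear map $T:(\mathbb R^d)^{\otimes j}\to\mathbb R^b$ such that, for all tensors $X,Y$,*
$$\mathbb E\langle TX,TY\rangle=\langle X,Y\rangle,\qquad\mathrm{Var}\langle TX,TY\rangle\le\frac{16p}b\|X\|_F^2\|Y\|_F^2 .$$
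*Storing $T$ and computing $Tx^{\otimes j}$ each cost $O(p(d+b\log b))$.*

*Proof.* Define $Q:\mathbb R^b\otimes\mathbb R^d\to\mathbb R^b$ by
$$Q(e_u\otimes e_t)=\sigma(u)\sigma'(t)\,e_{f(u)+f'(t)},$$
where $\sigma,\sigma'$ are independent uniform signs and $f,f'$ are independent uniform maps to $\mathbb Z_b$. On a product vector, $Q$ is one cyclic convolution.

For matrices $X,Y$, the error $\langle QX,QY\rangle-\langle X,Y\rangle$ is a signed sum over pairs of distinct indices that collide. It has mean zero, and each pair collides with probability $1/b$. The pairs fall into three mutually uncorrelated classes.

- Pairs that differ only in the first coordinate contribute $\sum_{u\ne u'}\sigma(u)\sigma(u')\mathbf 1[f(u)=f(u')](XY^\top)_{uu'}$. This has second moment at most $2\|XY^\top\|_F^2/b$.
- Pairs that differ only in the second coordinate are symmetric to the first class.
- Among the remaining pairs, each sign monomial occurs four times. Their second moment is at most $4\|X\|_F^2\|Y\|_F^2/b$.

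So the variance is at most $\beta\|X\|_F^2\|Y\|_F^2$, where $\beta=8/b$. Summing over slices, Minkowski's inequality and Cauchy–Schwarz give the same bound for $Q\otimes I$.

To define $T$, start from $X_0=e_0\otimes X$. Absorb the $j$ factors one at a time with independent maps $Q\otimes I$, obtaining $X_1,\dots,X_j=TX$. The sequence $\langle X_l,Y_l\rangle$ is a martingale. Bounding the conditional covariance of the two squared norms by Cauchy–Schwarz gives
$$\mathbb E\|X_l\|_F^2\|Y_l\|_F^2\le(1+\beta)^l\|X\|_F^2\|Y\|_F^2 .$$
The variances of the increments therefore sum to at most $((1+\beta)^j-1)\|X\|_F^2\|Y\|_F^2$. Since $\beta j\le1$, the factor is at most $2\beta j$. ∎

An *$(s,b)$-structure* receives triples $(C,x_i,v_i)$ and runs one sampler of capacity $s$ on all of them. For each cell $C$ and degree $j\le p$, it holds a map $T_{C,j}$.

- If $D_j>b$, the map is an independent sketch from Lemma 4.
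- If $D_j\le b$, the map is the isometry on symmetric tensors that sends $x^{\otimes j}$ to its $D_j$ monomials, scaled by square roots of multinomial coefficients.

The structure maintains the matrices
$$M_{C,j}=\sum_{i\in C}(1-w_i)\,(T_{C,j}x_i^{\otimes j})\,v_i^\top .$$
An insertion changes at most three summands for each $j$. The tokens involved are either new or stored in the sampler, so the update is possible. Query returns
$$\hat z=\sum_{j=0}^p\frac1{j!}\Big(\sum_iw_i\alpha_i\langle q,x_i\rangle^jv_i+\sum_C\alpha_CM_{C,j}^\top T_{C,j}q^{\otimes j}\Big),$$
where $\alpha_i=\alpha_C$ for $i\in C$.

Suppose there are $N$ cells, the offsets $x_i$ have dimension $d_x\le d$, and the values have dimension $d_v$. Then the memory, insertion time and query time are all
$$\tilde O\big(s(d_x+d_v)+N(d_x+bd_v)\big).\tag{4}$$

**Lemma 5 (Correctness of Query).** *Suppose $\|q\|_2\|x_i\|_2\le(1+1/p)^2\rho'$ for all $i$. Let $E_b=\sum_{j\le p:\,D_j>b}\rho'^j/j!$. Then*
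$$\Big(\mathbb E\big\|\hat z-\textstyle\sum_i\alpha_ie^{\langle q,x_i\rangle}v_i\big\|_2^2\Big)^{1/2}\le\|\alpha\|_2\Big(2^{-p}\|V\|_{op}+30\sqrt{p\nu_s/b}\;E_b\Big).\tag{5}$$
*Moreover, $E_b\le e^{\rho'}$, and $E_b\le p\,\Phi_{\rho'}(x)/x$ whenever $b\ge\Phi_{\rho'}(x)$.*

*Proof.* Since $|\langle q,x_i\rangle|\le p/6$, the Taylor terms of degree above $p$ sum to at most $2^{-p}$ in absolute value. This accounts for the first term of (5).

Let $Y_{C,j}=\sum_{i\in C}(1-w_i)x_i^{\otimes j}v_i^\top$ be the residual of the sample. The error in degree $j$ is exactly
$$\frac1{j!}\sum_C\alpha_CY_{C,j}^\top\big(T_{C,j}^\top T_{C,j}-I\big)q^{\otimes j}.$$
It vanishes if $D_j\le b$. Otherwise, given the sample, the summands are independent and have mean zero. Apply Lemma 4 to each column of $Y_{C,j}$. Then apply Lemma 3 with $\phi_i=\mathbf 1[i\in C]\,x_i^{\otimes j}$. The second moment of the error is at most
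$$\frac{16p\,\|q\|_2^{2j}}{b\,(j!)^2}\sum_C\alpha_C^2\,\mathbb E\|Y_{C,j}\|_F^2\ \le\ \frac{16p\,\nu_s}{b}\,\|\alpha\|_2^2\Big(\frac{e^2\rho'^j}{j!}\Big)^2 .$$
Minkowski's inequality over $j$, with $4e^2<30$, gives (5).

The bound $E_b\le e^{\rho'}$ is immediate. If $D_j>b\ge\Phi_{\rho'}(x)$, then $j\ge1$, and the definition of $\Phi$ forces $x\rho'^j/j!\le\Phi_{\rho'}(x)$. This gives the last claim. ∎

From now on, $b$ is always rounded up to a power of two.

**Lemma 6 (Matrix product).** *The structure $\mathcal M$ can be chosen to have memory and time per token $\tilde O(\frac{m'}mS_{\rho'})$ and*
$$\big(\mathbb E\|\hat z-V^\top a\|_2^2\big)^{1/2}\le\frac{\varepsilon}{100}\|a\|_2\|V\|_{(\kappa)} .$$

*Proof.* We give one construction for each entry of the minimum in (2), and use the cheapest.

1. Use the sampler alone, with $s=\lceil2\cdot10^4\kappa/\varepsilon^2\rceil$, and return $\sum_iw_ia_iv_i$. Lemma 3 with $\phi_i=a_i$ gives the error bound. This is essentially the estimator of [1].
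2. Put $x=\sqrt{\kappa/m}/\varepsilon$. Use an $(s,b)$-structure with $b=L(1+\Phi_{\rho'}(x))$ and $s=mb$. Then
$$30\sqrt{p\nu_s/b}\,E_b\le\frac{30\sqrt{2p\kappa/m}}b\cdot\frac{p\,\Phi_{\rho'}(x)}x\,\|V\|_{(\kappa)}\le\frac{\varepsilon}{200\Gamma}\|V\|_{(\kappa)} .$$
3. Use a $(0,b)$-structure with $b=L^2e^{2\rho'}/\varepsilon^2$. The same final bound follows from $\nu_0=\|V\|_{op}^2$ and $E_b\le e^{\rho'}$.

In the last two cases, the error bound follows from (3) and (5), because $a_i=\alpha_ie^{\langle q,x_i\rangle}$. The cost follows from (4) with $N\le m'\Gamma$. ∎

### 2.4 Softmax Normalizer Data Structure

For the partition function the values are scalars, so sketch entries are much cheaper than sampled keys. We also reduce the dimension when $d$ is large.

We use the subsampled randomized Hadamard transform (see [15]). With $O(\gamma^{-2}\log^3(nd))$ rows, it preserves the squared norms of any $O(n)$ fixed vectors within $1\pm\gamma$, with probability at least $0.999$. Let $\Pi$ be this map with $\gamma=\varepsilon/(100p)$. If it would have more than $d$ rows, let $\Pi=I$ instead. Then $\Pi$ has $\tilde O(d_\varepsilon)$ rows and costs $\tilde O(d)$ to store and apply.

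Put $x=\sqrt{d_\varepsilon}/\varepsilon$. Each $\mathcal D_C$ is a separate one-cell $(s,b)$-structure with
$$b=L\big(d_\varepsilon+\Phi_{\rho'}(x)\big),\qquad s=\lceil b/d_\varepsilon\rceil .$$

**Lemma 7 (Softmax normalizer).** *With probability at least $0.996$, we have $|\tau-\|a\|_1|\le\frac\varepsilon4\|a\|_1$. The memory and time per token are $\tilde O(m'(d+\Phi_{\rho'}(x)))$.*

*Proof.* Apply norm preservation to the normalized vectors $q$ and $x_i$, and to the sum and difference of each such pair. With probability at least $0.999$, every $i$ satisfies
$$|\langle\Pi q,\Pi x_i\rangle-\langle q,x_i\rangle|\le\varepsilon/600,\qquad\|\Pi q\|_2\|\Pi x_i\|_2\le(1+1/p)^2\rho' .$$
Condition on such a $\Pi$. Then $Z'=\sum_i\alpha_ie^{\langle\Pi q,\Pi x_i\rangle}$ is within a factor $e^{\pm\varepsilon/600}$ of $\|a\|_1$.

Apply Lemma 5 to $\mathcal D_C$, where all values and multipliers equal 1. Its root mean square error is at most
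$$|C|\Big(2^{-p}+\frac{30\sqrt{2p\,d_\varepsilon}}b\cdot\frac{p\,\Phi_{\rho'}(x)}x\Big)\le\frac{\varepsilon|C|}{100\Gamma}.$$
By Minkowski's inequality and (3), $(\mathbb E(\tau-Z')^2)^{1/2}\le\varepsilon\|a\|_1/100$. Hence $|\tau-Z'|\le\varepsilon\|a\|_1/5$ except with probability $1/400$. This proves the error bound, and (4) gives the cost. ∎

### 2.5 Streaming Attention: Main Theorem

**Theorem 1 (Efficiency and correctness of SketchGen).** *Suppose the keys are $(m,R)$-coverable and the queries have norm at most $r$. Let $\rho=rR\ge1$ and $\eta\in(0,1/2]$. At each step, SketchGen satisfies (1) with probability at least $0.99$. Its memory and time per token are*
$$\tilde O\big(\eta^{-3}S_{(1+\eta)\rho}\big),$$
*apart from a clustering overhead of $(m/\eta)^{O(1/\eta)}d\log n$ time over the whole stream.*

*Proof.* Suppose AssignGroup does not abort. By Lemma 6 and Markov's inequality,
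$$\|\hat z-V^\top a\|_2\le\tfrac\varepsilon4\|a\|_2\|V\|_{(\kappa)}$$
except with probability $1/625$. With Lemmas 1 and 7, the total failure probability is below $0.01$.

On the good event, put $Z=\|a\|_1$. Since $\tau\ge3Z/4$ and $\|V^\top a\|_2\le\|a\|_2\|V\|_{(\kappa)}$,
$$\Big\|\frac{\hat z}\tau-\frac{V^\top a}Z\Big\|_2\le\frac{\|\hat z-V^\top a\|_2}\tau+\frac{\|V^\top a\|_2\,|\tau-Z|}{\tau Z}\le\frac{2\varepsilon}3\cdot\frac{\|a\|_2}Z\|V\|_{(\kappa)} .$$
This implies (1).

**Memory and runtime.** Add the costs of Lemmas 1, 2, 6 and 7, with $m'=\tilde O(m/\eta^3)$ and $\rho'=(1+\eta)\rho$. ∎

We record one property of $\Phi$. If $x\le d/\varepsilon$ and $j>J$, then $x\rho^j/j!\le x2^{-j}\le\min\{1,x\}$, and the right side is the term for $j=0$. So **the maximum defining $\Phi_\rho(x)$ is attained at some $j\le J$.** For $(1+1/J)\rho$, the same argument gives $j\le J+1$. It follows that $S_{(1+1/J)\rho}\le4S_\rho$.

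**Corollary 1.** *Guarantee (1) is achievable with the following resources.*

1. *For $(m,R)$-coverable keys, memory $\tilde O(S_{rR})$. In particular, for $(m,\delta)$-clusterable keys, memory $\tilde O(S_{\delta r/\sqrt2})$.*
2. *For $m=1$, memory and worst-case time per token $\tilde O(S_{rR})$, with no overhead.*
3. *For $(m,\delta)$-clusterable keys, memory and worst-case time per token $\tilde O(S_{\delta r})$, with no overhead.*

*Proof.* For part 1, take $\eta=1/J$. For part 2, place all keys in one group.

For part 3, replace AssignGroup by the greedy rule of [1], which opens a ball of radius $\delta$ around each miss. Distinct misses are more than $\delta$ apart, so there are at most $m$ groups. ∎

## 3 Memory Lower Bound

We now show that every term of (2) is necessary. The algorithm may use unlimited computation and free random bits. We count only the $B$ bits of state that it keeps between tokens.

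Assume $d\ge C_0J^3\log d$ for a large constant $C_0$. Rescale keys and queries inversely so that $r=R=\sqrt\rho$. Split
$$\mathbb R^d=\mathbb R^2\times\mathbb R^{d_0}\times\mathbb R^{d_1},\qquad d_1=\lfloor d/(4J)\rfloor .$$
For $j\le J$,
$$\binom{d_0}j\ge\Big(\frac{d_0-J}{d+J}\Big)^JD_j\ge\Big(1-\frac1{2J}\Big)^JD_j\ge\frac{D_j}2.\tag{6}$$

### 3.1 Well-Conditioned Keys

Chen et al. [4] suppress the interference between keys by sending side information. We instead choose keys whose kernel matrix can be inverted stably.

We use the restricted invertibility theorem of Spielman and Srivastava [16] in the following form. *If a matrix $\Psi$ has $N_0$ unit columns, then some $\lfloor N_0/(4\|\Psi\|_{op}^2)\rfloor$ of them have Gram matrix $\succeq I/4$.*

**Lemma 8 (Well-conditioned keys).** *Let $0<x\le d/\varepsilon$, and let $N$ be an integer with $1\le N\le\Phi_\rho(x)/16$. There are $\zeta\in[1/J,1/6]$, $\lambda\ge\Phi_\rho(x)/(60x)$ and $u_1,\dots,u_N\in\mathbb R^{d_0}$ such that*
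$$\|u_i\|_2^2=\rho-\zeta,\qquad|\langle u_i,u_l\rangle|\le\zeta/2\ \ (i\ne l),\qquad G:=\big(e^{\langle u_i,u_l\rangle}\big)_{i,l}\succeq\lambda I .$$
*Moreover, at least one of the following holds:*

- *(A) $\zeta=1/6$ and $\lambda=e^\rho/60$;*
- *(B) $N\ge\max\{d,e^{2\rho}\}/16$.*

*Proof.* Take $\zeta\in\{1/6,\rho/J\}$ and $1\le j\le J$, to be chosen below. Put $\sigma=\rho-\zeta$, $\theta=\sigma/d_0$ and $D=\binom{d_0}j$. For $\xi,\xi'\in\{\pm1\}^{d_0}$,
$$e^{\theta\langle\xi,\xi'\rangle}=\sum_{A\subseteq[d_0]}\omega_A\chi_A(\xi)\chi_A(\xi'),\qquad\omega_A=(\cosh\theta)^{d_0-|A|}(\sinh\theta)^{|A|},$$
where $\chi_A(\xi)=\prod_{t\in A}\xi_t$. Let $\lambda_j=\sum_{|A|\ge j}\omega_A$, and define the unit vector
$$\psi(\xi)=\big(\sqrt{\omega_A/\lambda_j}\,\chi_A(\xi)\big)_{|A|\ge j}.$$
For uniform $\xi$, the matrix $\Sigma=\mathbb E\,\psi\psi^\top$ is diagonal. Its entries are at most $1/D$, because $\omega_A$ decreases with $|A|$.

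Draw $N_0=4D^2$ independent sign vectors, and let their images under $\psi$ be the columns of $\Psi$. Then $\mathbb E\|\Psi\Psi^\top/N_0-\Sigma\|_F^2\le1/N_0$. So $\|\Psi\|_{op}^2\le2N_0/D$ with probability at least $3/4$.

Both choices of $\zeta$ satisfy $\zeta/\sigma\ge1/J$. By Hoeffding's inequality, the probability that some pair has $|\theta\langle\xi,\xi'\rangle|>\zeta/2$ is at most $32d^{4J}e^{-d_0/(8J^2)}<1/2$.

Fix a draw with both good properties and apply restricted invertibility. Whenever $N\le D/8$, we obtain $N$ vectors $u_i=\sqrt\theta\,\xi_i$ with the required inner products and $G\succeq(\lambda_j/4)I$. It remains to choose $\zeta$ and $j$. Let $j_0=\lceil\rho/4\rceil$.

*Case 1: $N\le\binom{d_0}{j_0}/8$.* Take $\zeta=1/6$ and $j=j_0$. Then $\lambda_j=e^\sigma\Pr[Y\ge j_0]$, where $Y$ is binomial with parameters $d_0$ and $(1-e^{-2\theta})/2$. Its mean $\mu$ is at least $\sigma(1-\theta)\ge\rho/2$. The Paley–Zygmund inequality gives
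$$\Pr[Y\ge j_0]\ge\Pr[Y>\mu/2]\ge\frac{\mu}{4(\mu+1)}\ge\frac1{12}.$$
So $\lambda_j/4\ge e^\rho/60\ge\Phi_\rho(x)/(60x)$, and (A) holds.

*Case 2: $N>\binom{d_0}{j_0}/8$.* Here (B) holds, because $\binom{d_0}{j_0}$ is at least $d/2$ and at least $(d_0/j_0)^{j_0}\ge e^{2\rho}$. Take $\zeta=\rho/J$, and let $j\le J$ attain the maximum in $\Phi_\rho(x)$. Since $D_j\ge16N$, we have $j\ge1$, and (6) gives $N\le D/8$. Finally,
$$\lambda_j\ge D\theta^j\ge\frac{\sigma^j}{2\,j!}\ge\frac{\rho^j}{8\,j!}\ge\frac{\Phi_\rho(x)}{8x}. \qquad∎$$

### 3.2 Decoding from the Cache

**Lemma 9 (Decoding).** *Suppose at least half of the strings $X\in\{\pm1\}^M$ are encoded as stream prefixes of a common length. Suppose there is a fixed list of at most $M$ valid continuations such that any final outputs satisfying (1) with $3\varepsilon$, one per continuation, can be decoded to a string within Hamming distance $M/4$ of $X$. Then $(B+1)\log(2M)=\Omega(M)$.*

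*Proof.* Run $O(\log 2M)$ independent copies of the algorithm on the prefix and save their states. Restart from these states for each continuation. With probability at least $0.9$, a majority of the outputs satisfy (1) for every continuation.

For each continuation, select the output around which the smallest ball contains a majority of the outputs. By the triangle inequality, it satisfies (1) with $3\varepsilon$.

Hence, for some fixed coins, at least $0.45\cdot2^M$ strings are decoded to within distance $M/4$ from the saved states. A Hamming ball of that radius has at most $2^Me^{-M/8}$ points. So the saved states take at least $0.45\,e^{M/8}$ distinct values. ∎

In applying Lemma 9, it suffices to find a real estimate of $X$ with mean squared error at most $1/4$ per entry, and then take signs.

### 3.3 Lower Bound: Main Theorem

**Theorem 2 (Optimality of SketchGen).** *There are absolute constants $C_0,\varepsilon_0>0$ with the following property. Let $\rho=rR\ge1$, $\varepsilon\le\varepsilon_0$, $d\ge C_0J^3\log d$ and $n\ge S_\rho$. Any algorithm that satisfies (1) with probability $0.99$ at each step needs*
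$$\Omega\Big(\frac{S_\rho}{J^2\log S_\rho}\Big)$$
*bits. This holds even if the keys are promised to be both $(m,R)$-coverable and $(m,\sqrt2R)$-clusterable.*

*Proof.* We treat the three terms of (2) separately. All queries other than the final one are 0. Let $c_0$ be a small absolute constant.

**Isolating a cluster.** Let $o_1,\dots,o_m$ be equally spaced unit vectors in $\mathbb R^2$. Keys with label $h$ have first block $\Lambda o_h$. A query aimed at $h$ has a positive multiple of $o_h$ as its first block.

As $\Lambda\to\infty$, the softmax weight on the other labels tends to 0. Each construction below has finitely many instances, all with $V\ne0$. So for large $\Lambda$, an output that satisfies (1) with $3\varepsilon$ also satisfies it with $4\varepsilon$ for the limiting weights. We work with those weights, and cancel from $a$ the common factor that comes from the first block. The values of all labels still count toward $\|V\|_{(\kappa)}$.

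**Cluster locations.** First encode $X\in\{\pm1\}^d$ as the value of one token with key 0, and continue with an all-zero token. The output is $X/2$ up to error $3\varepsilon\sqrt d$, so Lemma 9 applies with $M=d$.

For $m\ge2$, encode $X\in\{\pm1\}^{(m-1)\times(d-2)}$ by the keys $(\Lambda o_h,X_h)$, $h<m$, with zero values. Continuation $(h,t)$ is one token with key $(\Lambda o_h,0)$, value $e_1$ and query $\frac12(o_h,e_t)$. There are only $m$ keys, so the promise holds. The output is $e_1/(1+e^{X_{ht}/2})$ up to error $4\varepsilon$, which reveals $X_{ht}$.

Thus Lemma 9 applies with $M=\Omega(md)$ for every $m$.

**The promise in the remaining constructions.** Keys will have the form $(\Lambda o_h,u,y)$, with $u\in\{0,u_1,\dots,u_N\}$ from Lemma 8 and $\|y\|_2^2\le\zeta/4$. Each is within $\sqrt\rho$ of $(\Lambda o_h,0,0)$. Two keys with the same label are at squared distance at most $2(\rho-\zeta)+\zeta+\zeta=2\rho$. Queries will have squared norm at most $\rho-\zeta/2$. So the promise holds.

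**Values.** As in earlier lower bounds [2, 3, 5], we store one bit in each value coordinate. Put $x=\sqrt{\kappa/m}/\varepsilon$ and
$$N=\Big\lfloor c_0\min\Big\{\frac\kappa{m\varepsilon^2},\ \Phi_\rho(x),\ \frac{e^{2\rho}}{\varepsilon^2}\Big\}\Big\rfloor .$$
If $N=0$, the third term of (2) is $O(md)$. Otherwise apply Lemma 8.

The prefix has keys $(\Lambda o_h,u_i,0)$. Its values are the rows of $X\in\{\pm1\}^{mN\times d}$, with one $N\times d$ block $X_h$ per label. At least half of all such matrices have $\|X\|_{op}^2=O(mN+d)$ [17, Theorem 4.4.5]. For those matrices,
$$\|V\|_{(\kappa)}^2=O\big(d(1+mN/\kappa)\big).$$

Continuation $(h,l)$ is one token with key $(\Lambda o_h,0,0)$, value 0 and query $(\frac{\sqrt\zeta}2o_h,u_l,0)$. The normalizer does not depend on $X$, and $\|a\|_2^2=O(e^{2\rho}+N)$. So the output gives row $l$ of $GX_h$ up to error $4\varepsilon\|a\|_2\|V\|_{(\kappa)}$. Multiplying by $G^{-1}$ gives an estimate of $X$ whose mean squared error per entry is
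$$O\Big(\frac{\varepsilon^2}{\lambda^2}\,(e^{2\rho}+N)\Big(1+\frac{mN}\kappa\Big)\Big).$$

One of the four terms in this product is
$$\frac{\varepsilon^2mN^2}{\kappa\lambda^2}=\Big(\frac N{x\lambda}\Big)^2\le(60c_0)^2 .$$
In case (A), the other three are $O(\varepsilon^2+c_0)$ by the choice of $N$. In case (B), we have $e^{2\rho}\le16N$ and $1\le16mN/\kappa$, so they are $O(c_0^2)$. For small $c_0$ and $\varepsilon_0$, Lemma 9 applies with $M=mNd$. This is a constant fraction of the third term of (2).

**Partition function.** Here we store many bits in each key. Put
$$x=\frac{\sqrt{d_\varepsilon}}\varepsilon,\qquad g=\Big\lceil\frac{c_0d_\varepsilon}J\Big\rceil\le\min\{d_1,d_\varepsilon\},\qquad N=\Big\lfloor\frac{c_0\Phi_\rho(x)}{Jd_\varepsilon}\Big\rfloor .$$
If $N=0$, the second term of (2) is $O(Jmd)$. Otherwise apply Lemma 8.

Encode $X_1,\dots,X_m\in\{\pm1\}^{N\times g}$ by tokens with zero values and keys
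$$\Big(\Lambda o_h,\ u_i,\ \tfrac12\sqrt{\zeta/g}\;(X_h)_{i,\cdot}\Big),$$
padded with zeros. Continuation $(h,l,t)$ appends probe tokens with value $e_1$:

- if $N\le e^{2\rho}$, one probe with key $(\Lambda o_h,u_l,0)$;
- otherwise, $N$ probes with key $(\Lambda o_h,0,0)$.

The final query is $(\frac{\sqrt\zeta}2o_h,u_l,\frac{\sqrt\zeta}2e_t)$. The probes have known total weight $P$, equal to $e^{\rho-\zeta}$ or $N$ respectively. With $\beta=\zeta/(4\sqrt g)$, the normalizer is
$$Z=P+\cosh\beta\cdot(G\mathbf 1)_l+\sinh\beta\cdot(GX_h)_{lt}=O(e^\rho+N).$$

The exact output is $(P/Z)e_1$. For both kinds of probe, $\|a\|_2\|V\|_{(\kappa)}=O(P)$. So the approximate output determines $Z$ within a factor $1\pm O(\varepsilon)$. Subtract the known terms, divide by $\sinh\beta$, and apply $G^{-1}$. This gives an estimate of $X$ whose root mean square error per entry is
$$O\Big(\frac{\varepsilon(e^\rho+N)}{\beta\lambda}\Big).$$

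Since $\beta\ge1/(4J\sqrt{d_\varepsilon})$ and $\lambda\ge\Phi_\rho(x)/(60x)$, we have $\varepsilon N/(\beta\lambda)\le240c_0$. In case (A), the remaining term is $O(\varepsilon\sqrt g)=O(\sqrt{c_0+\varepsilon^2})$. In case (B), it is $O(c_0)$, because $e^\rho\le16N$. So Lemma 9 applies with
$$M=mNg=\Omega\big(m\,\Phi_\rho(x)/J^2\big).$$

All the streams above have length at most $S_\rho$, and in each construction $M\le S_\rho$. The largest of the three values of $M$ is $\Omega(S_\rho/J^2)$, which proves the theorem. ∎

**Remark (words and bits).** The two bounds also match in bits when the inputs are fixed-point numbers of $\tilde O(1)$ bits.

For the upper bound, round the sampler weights to multiples of $1/s$. This changes the matrix in Lemma 3 by at most $s^{-1}\|V\|_{op}(\sum_i\|\phi_i\|_2^2)^{1/2}$ in Frobenius norm, so only constants are affected. Anchors are averages of at most $n$ inputs, and all our linear maps have integer entries up to known row scalings. Every stored number therefore has an exact $\tilde O(1)$-bit representation.

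For the lower bound, a polynomially large $\Lambda$ suffices. Round the first blocks, and round toward zero the scalars that multiply the sign vectors. With $\tilde O(1)$ bits, this preserves the promise and changes every logit by much less than $\varepsilon$.

## 4 Conclusion

We have shown that the memory needed for streaming attention over clustered keys is $\tilde\Theta(S_\rho)$, for both the operator-norm and the Frobenius guarantee. The upper bound comes from sketching the residual of a small sample around anchors chosen online. The lower bound comes from inverting a well-conditioned kernel matrix.

Three limitations remain. First, the lower bound needs $d\ge C_0J^3\log d$, while the coarser lower bounds of [4] reach somewhat smaller dimensions. Second, with several unknown clusters, the clustering overhead is polynomial for each fixed $\eta$ but not for the choice $\eta=1/J$ that gives the optimal memory. Third, as in [1, 2, 4], the guarantee assumes that the stream does not adapt to the algorithm's outputs.
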